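# Nearly Optimal Sobolev Error Bounds for Norm-Constrained Deep Neural Networks Trained With and Without Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

How much do derivative labels help a deep ReLU network that is limited by the size of its weights rather than by its width? We answer this for noiseless random samples, in every dimension $d\ge4$ and for every number $L\ge2$ of hidden layers. Up to logarithms, we determine the worst-case $H^1$ error on the path-norm ball for 1) Sobolev training and 2) training on function values alone. Both exponents are explicit. Derivative labels always improve the exponent, but they never make up for one additional layer, and their advantage tends to zero as the depth or the dimension grows. The proofs rest on covering numbers of networks near kinks, where the effective dimension is $d-1$.

## 1 Introduction

Sobolev training [3] fits a deep neural network (DNN) to both the values and the gradients of a target. Its use in distillation and scientific computing rests on the expectation that gradients save samples. Yang, Yang and Xiang [15] bounded the pseudo-dimension of the derivatives of ReLU DNNs of width $N$ and depth $L$ by $O(N^2L^2\log N\log L)$. They deduced that adding derivatives to the loss costs few extra samples. This does not tell us how many samples the derivatives save, and it gives no bound when the width is unrestricted.

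We therefore ask two questions. 1) What is the $H^1$ error of Sobolev training when only a norm of the weights is bounded? 2) How much larger is that error if the derivative labels are discarded?

**Definition 1** (Path-norm ball [5, 11])**.** Let $\sigma(y)=\max\{y,0\}$ and $\mathcal F_0=\{x\mapsto a\cdot x+b:\|a\|_1+|b|\le1\}$. For $L\ge1$, let $\mathcal F_L$ consist of the finite sums $\sum_kc_k\sigma(h_k)$ with $h_k\in\mathcal F_{L-1}$ and $\sum_k|c_k|\le1$.

**Definition 2** (Worst-case errors)**.** Let $X$ consist of $M$ independent uniform points of $Q=[0,1]^d$. Partial derivatives at kinks are taken from the right. Define
$$\mathcal E_0=\sup\{\|f-\phi\|^2_{H^1(Q)}:f,\phi\in\mathcal F_L,\ f=\phi\text{ on }X\}.$$
Define $\mathcal E_1$ in the same way, with the additional requirement $\nabla f=\nabla\phi$ on $X$.

Thus $\mathcal E_1$ is the largest population risk of a minimizer of the empirical Sobolev loss of [15], when target and model both lie in $\mathcal F_L$. The quantity $\mathcal E_0$ is the same risk for the ordinary squared loss. No method using the same data has worst-case squared error below $\mathcal E_k/4$.

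The answers involve the sequence
$$p_0=\tfrac12,\qquad p_L=\frac{2(d-1)}{d+3-2p_{L-1}}.\tag{1}$$
The map in (1) is increasing, with fixed points $2$ and $(d-1)/2$. Hence, for $d\ge4$, we have $1\le p_1<p_2<\cdots$, with limit $\min\{2,(d-1)/2\}$.

The first result concerns Sobolev training. Constants $c,C>0$ depend only on $d$ and $L$.

**Theorem 1.** *Let $d\ge4$ and $L\ge2$. With probability tending to one as $M\to\infty$,*
$$cM^{-\alpha_L}\le\mathcal E_1\le CM^{-\alpha_L}(\log M)^C,\qquad \alpha_L=\frac1{1+p_{L-1}}.$$
*The lower bound holds for every set of $M$ points.*

The second concerns training on values alone.

**Theorem 2.** *Let $d\ge4$ and $L\ge2$. With probability tending to one,*
$$cM^{-\beta_L}(\log M)^{-C}\le\mathcal E_0\le CM^{-\beta_L}(\log M)^C,\qquad\beta_L=\frac13+\frac{2(2-p_{L-1})}{3(d+1)}.$$

To compare the two, put $\kappa(p)=\frac{(2-p)(d-1-2p)}{3(1+p)(d+1)}$. By (1), $\alpha_L-\beta_L=\kappa(p_{L-1})$ and $\beta_L-\alpha_{L+1}=\kappa(p_L)/p_L$. The exponents therefore interlace:
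$$\alpha_2>\beta_2>\alpha_3>\beta_3>\cdots.$$

| | $\alpha_2$ | $\beta_2$ | $\alpha_3$ | $\beta_3$ | limit |
|---|---|---|---|---|---|
| $d=4$ | $1/2$ | $7/15$ | $5/11$ | $11/25$ | $2/5$ |
| $d=10$ | $2/5$ | $4/11$ | $5/14$ | $19/55$ | $1/3$ |

All of them lie between $\frac13$ and $\alpha_2=\frac13+\frac2{3d}$. With one hidden layer, derivatives help far more.

**Proposition 1.** *Let $d\ge4$ and $L=1$. With probability tending to one, and up to logarithmic factors, $\mathcal E_1$ has order $M^{-1}$, while $\mathcal E_0$ lies between $M^{-1/3-1/d}$ and $M^{-1/3-1/(d+1)}$.*

The bounds for Sobolev losses in [14, 15] depend on the width, and the path-norm analysis in [6] treats one hidden layer. Complexity bounds for the function values of $\mathcal F_L$ appear in [5, 10, 11]. Combined with an interpolation inequality, they give the exponent $1/3$ for both training methods, so they cannot distinguish the two. To our knowledge, neither exponent above was known.

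The contributions of this paper are:

- We determine the exponent of the $H^1$ error of Sobolev training on $\mathcal F_L$.
- We determine the exponent without derivative labels, and hence the exact gain from those labels.
- We bound covering numbers of DNNs near kinks, and of their second differences, with no restriction on the width.

## 2 Preliminaries

### 2.1 Neural networks

We use the following notation and facts.

**1.** Put $m=d-1\ge3$, $Q^*=[-1,2]^d$ and $x=(x_1,x')$. Lebesgue measure is $|\cdot|$ and cardinality is $\#$. A dyadic number is a power of two. In terms of $m$, (1) reads $m/p_L=m/2+2-p_{L-1}$.

**2.** We write $a\lessapprox b$ for $a\le C(\log M)^Cb$, and assume that $M$ is large.

**3.** $H(\mathcal G,\varepsilon,E)$ is the logarithm of the least size of a subset of $\mathcal G$ that approximates every member of $\mathcal G$ within $\varepsilon$, uniformly on $E$.

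**4.** The class $\mathcal F_L$ is convex and symmetric, and $\mathcal F_L\subset\mathcal F_{L+1}$ for $L\ge1$. Its members are $1$-Lipschitz on $\mathbb R^d$ and bounded by $2$ on $Q^*$. By convexity and symmetry, $\mathcal E_k/4$ is the supremum of $\|f\|_{H^1}^2$ over those $f\in\mathcal F_L$ whose data vanish.

**5.** Fix a representation of each network. Put $u_h=0$ for $h\in\mathcal F_0$ and for $h=0$. For $f=\sum_kc_k\sigma(h_k)$, define recursively
$$v_h=\sigma(h)+2u_h,\qquad u_f=\sum_k|c_k|v_{h_k}.$$
We have $v_h+\sigma(h)=2\max\{u_h+h,u_h\}$ and $v_h-\sigma(h)=2u_h$. By induction, $v_h\pm\sigma(h)$ and $u_f\pm f$ are convex, and $v_h,u_f\in(2^L-1)\mathcal F_L$ for $h\in\mathcal F_{L-1}$ and $f\in\mathcal F_L$.

**6.** Let $(\xi,h)$ equal $(\operatorname{sgn}c_k,h_k)$ with probability $|c_k|$, and $(1,0)$ otherwise. Then $f=\mathbb E[\xi\sigma(h)]$ and $u_f=\mathbb Ev_h$.

### 2.2 Differences, stencils and empty sets

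By symmetry it suffices to estimate $D=D_1$. Let $e$ be the first coordinate vector, and put
$$\Delta_wf(x)=\frac{f(x+we)-f(x)}w,\qquad T_wf(x)=f(x+we)+f(x-we)-2f(x).$$
Let $u$ be convex and $B$-Lipschitz. Then $T_wu(x)=\int(w-|\theta|)_+\,d\mu(\theta)$, where $\mu\ge0$ is the second derivative of $\theta\mapsto u(x+\theta e)$. Consequently
$$0\le T_wu\le\tfrac12T_{2w}u,\qquad T_wu(x)\le T_{2w}u(x+\theta e)\ \ (|\theta|\le w),\qquad\int_{\mathbb R}T_wu(x+\theta e)\,d\theta\le2Bw^2.\tag{2}$$
If $u\pm f$ are convex, monotonicity of their difference quotients gives
$$|T_wf|\le T_wu,\qquad|Df-\Delta_{\pm w}f|\le T_wu/w.\tag{3}$$
For dyadic $w_0\le1/4$, telescoping over dyadic $w$ gives
$$\Delta_{w_0}f(x)=\Delta_{1/2}f(x)-\sum_{w_0\le w\le1/4}\frac{T_wf(x+we)}{2w}.\tag{4}$$
On $Q^-=\{x\in Q:x_1\le1/2\}$, this uses only values of $f$ in $Q$. We estimate $Df$ on $Q^-$. The other half is treated identically with backward differences.

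**Definition 3** (Stencil)**.** Fix a constant $A\ge1$. A *stencil at $x$* consists of nodes $z_0,\dots,z_d$ and weights $|\lambda_i|\le A$ with $\sum\lambda_i=1$ and $\sum\lambda_iz_i=x$. Let $\bar z$ be the barycenter of the $d+2$ points $x,z_0,\dots,z_d$, and put
$$Rg=g(x)-\sum_i\lambda_ig(z_i),\qquad Jg=g(x)+\sum_ig(z_i)-(d+2)g(\bar z).$$
The stencil is *$(\tau,v)$-flat* if these points have diameter at most $A\sqrt\tau$ and $Jv\le A\tau$.

Both $R$ and $J$ annihilate affine functions. For convex $g$, subtracting a supporting plane at $\bar z$ shows that $|Rg|\le AJg$. Hence
$$|Rg|\le A\,Jv\quad\text{whenever }v\pm g\text{ are convex}.\tag{5}$$

**Lemma 1.** *Let $\mathcal S$ be a fixed finite family of Borel subsets of $Q$, and draw at least $M/3$ independent uniform points. With probability at least $1-M^{-2}$, every member of $\mathcal S$ containing none of them has measure at most $3(\log\#\mathcal S+2\log M)/M$.*

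*Proof.* A set of measure $\mu$ is missed with probability at most $e^{-M\mu/3}$. Take a union bound. ∎

We also use the $\varepsilon$-net theorem [7]. For a family of VC-dimension $V\ge1$, it gives the same conclusion with the bound $CV\log M/M$.

## 3 Covering Numbers of DNNs near Kinks

**Definition 4** (Kink set)**.** For a convex $B$-Lipschitz function $u$ on $\mathbb R^d$, $K\ge1$ and $0<t\le1$, let
$$E(u,K,t)=\{x\in Q^*:T_{Kt}u(x)\ge t\}.$$

At these points the slope of $u$ increases by at least $1/K$ within distance $Kt$. The whole cube is a special case: $Q^*=E(|x_1|,4/t,t)$. Constants in this section may also depend on $A$ and $B$.

**Theorem 3.** *Let $L\ge1$, $E=E(u,K,t)$ and $0<\varepsilon\le1$.*

*(a) We have*
$$H(\mathcal F_L,\varepsilon,E)\le CK\varepsilon^{-2}\max\{\varepsilon,t\}^{2-p_L}\log^C(3/\varepsilon).$$

*(b) Let $\max\{\varepsilon,t\}\le\tau\le1$ and $0<\gamma\le1$. There is a set $\mathcal A$ of continuous functions with*
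$$\log\#\mathcal A\le CK\varepsilon^{-2}\tau^{2-p_{L-1}}\log^C\frac3{\varepsilon\gamma}$$
*and the following property. For each $f\in\mathcal F_L$ there are a convex $v\in2^L\mathcal F_L$ and a random $\hat f\in\mathcal A$ such that $\mathbb P(|R(f-\hat f)|>\varepsilon)\le\gamma$ for every $(\tau,v)$-flat stencil with $x,z_0,\dots,z_d\in E$.*

Here $p_1=2m/(m+3)$ is the entropy exponent of shallow networks in $m$ variables [13], although our networks have $m+1$ inputs. The proof, given in Section 6.2, has three parts.

**(i)** A kink set is covered by as few flat pieces as $K$ hypersurfaces would need.

**Lemma 2.** *Let $E=E(u,K,t)$ and $t\le\tau\le1$, and let $v$ be convex and $B$-Lipschitz. There are at most $n=CK\tau^{-m/2}$ compact convex sets $P_z$ such that:*

1. *each $P_z$ has diameter at most $C\sqrt\tau$, and on it $v$ is within $C\tau$ of an affine function;*
2. *for each $x\in E$, some $P_z$ contains the ball of radius $\tau$ about $x$;*
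3. *$T_Wu\ge2\tau$ on every $P_z$ whenever $W\ge C_0K\tau$, for a constant $C_0\ge1$;*
4. *$E$ has a partition into at most $n$ parts, each inside some $P_z$, taken from a list of at most $(C/\tau)^{Cn}$ partitions that does not depend on $v$.*

The lemma is a quantitative relative of Zajíček's theorem on singular sets of convex functions [16]. Its proof adapts Dudley's polytope approximation [4].

**(ii)** We sample the last hidden layer at all accuracy levels. This is Maurey's method in the multiscale form used for convex hulls [2], with variance reduction in the spirit of [8]. The reduction here comes from (5), and it proves (b).

**(iii)** Recording also the values of $f$ at the nodes proves (a).

Theorem 3 applies to one fixed kink set. The next result, proved in Section 6.3, bounds the cost of locating the kinks. Let $\mathcal U_L$ be the set of convex functions in $2^{L+1}\mathcal F_L+\sigma(\mathcal F_L)$. It contains $u_h$, $2u_h$ and $v_h$ for every $h\in\mathcal F_L$.

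**Corollary 1.** *For $L\ge1$, dyadic $w\le1$ and $K\ge1$,*
$$H(T_w\mathcal U_L,w/K,Q)\le CK(w/K)^{-p_L}\log^C(3K/w).$$

## 4 Proofs of Theorems 1 and 2

We apply Lemma 1 only $O(\log^2M)$ times, and we work on the event that all these applications succeed. The estimates below are uniform in $f$.

Let $f\in\mathcal F_L$ vanish on $X$. Theorem 3(a), with $Q^*=E(|x_1|,4,1)$, gives $H(\mathcal F_L,\varepsilon,Q^*)\le C\varepsilon^{-2}\log^C(3/\varepsilon)$. If $\bar f$ is a net element within $t/2$ of $f$, then $\{|\bar f|>t/2\}$ misses $X$ and contains $\{|f|>t\}$. Lemma 1, for dyadic $t\in[1/M,1]$, therefore gives
$$|\{x\in Q:|f(x)|>t\}|\lessapprox\frac1{Mt^2},\qquad\text{and so}\qquad\|f\|^2_{L^2(Q)}\lessapprox\frac1M.\tag{6}$$

### 4.1 The upper bound in Theorem 1

Put $p=p_{L-1}\ge1$ and $\delta=M^{-\alpha_L}$, so that $\delta^{-p}=M\delta$. Suppose that $Df$ also vanishes on $X$. Since $|Df|\le1$, it suffices to prove
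$$|\{x\in Q^-:|Df(x)|>s\}|\lessapprox\delta/s^2\qquad\text{for dyadic }s\in[\sqrt\delta,1].\tag{7}$$

Choose a dyadic $w_0\in(\delta/(8s),\delta/(4s)]$, and let $\eta=cs/\log M$. For each dyadic $w\in[w_0,1/4]$, put
$$\omega=\eta w/w_0\ge\eta,\qquad a_w=T_wf/w,\qquad b_w=T_wu_f/w.$$
The functions $a_w$ and $b_w$ are the means of $\xi T_w\sigma(h)/w$ and $T_wv_h/w$. By (3), both random functions are bounded in absolute value by $T_wv_h/w\le C$. Their variances at $x$ are therefore at most $Cb_w(x)$.

Average $k=\lceil C\omega\eta^{-2}\log M\rceil$ independent copies. Apply Bernstein's inequality on a grid of mesh $c\eta w$, and extend to $Q$ by the Lipschitz bound $C/w$. For some realization, both errors are at most $\frac\eta8(1+b_w/\omega)$ throughout $Q$.

Since $\sigma(h)=v_h-2u_h$, Corollary 1 at depth $L-1$ lets us replace each summand, within $\eta/8$, by a member of a fixed set of log-cardinality $\lessapprox\eta^{-1}(\eta w)^{-p}$. We obtain $\hat a_w,\hat b_w$ with
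$$|\hat a_w-a_w|,\ |\hat b_w-b_w|\le\tfrac\eta4(1+b_w/\omega)\quad\text{on }Q.\tag{8}$$
As $p\ge1$, they come from a fixed family of log-cardinality
$$\lessapprox\frac w{w_0}\eta^{-2}(\eta w)^{-p}\le\eta^{-2}(\eta w_0)^{-p}\lessapprox\frac{M\delta}{s^2}.$$

Let $N_w=\{x\in Q:\hat b_w(x)>\omega\}$. On $N_w$, (8) gives $b_w\ge3\omega/5$, so (2) implies $|N_w|\le Cw/\omega\lessapprox\delta/s^2$. Off $N_w$, (8) gives $b_w\le5\omega/3$ and then $|\hat a_w-a_w|\le\eta$.

Take $\bar f$ within $\eta$ of $f$ from a net of log-cardinality $\lessapprox\eta^{-2}$. Define
$$F(x)=\Delta_{1/2}\bar f(x)-\tfrac12\sum_w\hat a_w(x+we),\qquad N=N_{w_0}\cup\bigcup_w(N_w-we).$$
By (3) and (4), $|Df-F|\le C\eta\log M\le s/2$ on $Q^-\setminus N$. Thus $\{x\in Q^-\setminus N:|F(x)|>s/2\}$ misses $X$. This set belongs to a fixed family of log-cardinality $\lessapprox M\delta/s^2$, so its measure is $\lessapprox\delta/s^2$ by Lemma 1. Together with $N$, it covers the set in (7). ∎

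### 4.2 The upper bound in Theorem 2

This argument is valid for all $L\ge1$. Its main point is that $Rf=f(x)$ for a stencil whose nodes are samples, so the node values need not be encoded.

Put $p=p_{L-1}$, $\delta=M^{-\beta_L}$ and $\tau_0=M^{-2/(m+2)}$. Then
$$\tau_0^{2-p}=M\delta^3,\qquad\delta/\tau_0\to0,\qquad\tau_0^{-p_L}\le M\delta.\tag{9}$$
The second relation follows from $p<m/2$. The third follows from $m+p-3p_L=(3p_L-2)(m/2-p_L)/p_L>0$.

**Claim.** *For dyadic $K\ge1$ and $t\ge\delta$ with $Kt\le1$, and for $E=E(u_f,K,t)$,*
$$|\{x\in E\cap Q:|f(x)|>t\}|\lessapprox K^2\delta.$$

*Proof.* Put $\tau=\tau_0\sqrt K\,t/\delta\ge\max\{t,\tau_0\}$. If $\tau>1/2$, then (9) gives $1/(Mt^2)\le4K\tau_0^2/(M\delta^2)\le4K\delta$, and (6) suffices. Assume $\tau\le1/2$. Split $X$ into two halves $X'$ and $X''$.

**Step 1: a coarse description of $f$.** Let $W$ be the least dyadic number with $W\ge C_0K\tau$. If $W\le1$, use Corollary 1 to choose $\bar u$ with $|T_W(u_f-\bar u)|\le\tau$ on $Q$, and put $E'=E(\bar u,W/\tau,\tau)$. If $W>1$, put $E'=Q^*$. In both cases $E'$ is a kink set with parameters $K'\le CK$ and $\tau$. It contains every $x\in Q$ with $T_Wu_f(x)\ge2\tau$.

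Apply Theorem 3(b) on $E'$ with $\varepsilon=t/2$ and $\gamma=1/(4M)$, obtaining $v$ and $\hat f$. By Theorem 3(a), choose a net element $\bar v$ within $\tau$ of $v$ on $E'$. By (9), the logarithm of the number of possible triples $(E',\bar v,\hat f)$ is
$$\lessapprox K\tau^{-p_L}+Kt^{-2}\tau^{2-p}\le KM\delta+Kt^{-2}M\delta^3(\tau/\tau_0)^2\le2K^2M\delta.\tag{10}$$

**Step 2: points with a good stencil.** Call $x\in Q$ *served* if it has a $(\tau,\bar v)$-flat stencil with affinely independent nodes in $X'$, such that $x$, the nodes and $\bar z$ all lie in $E'$. The constant $A$ is fixed in Step 3. At a served point, use the first such stencil in a fixed ordering of the node tuples. This choice depends only on $(E',\bar v,X')$. The stencil is $(\tau,v)$-flat with constant $A+2(d+2)$, which is the constant we use in Theorem 3(b). Also, $Rf=f(x)$.

By a union bound and Markov's inequality, some realization of $\hat f$ satisfies $|f(x)-R\hat f|\le t/2$ at all served points of $X''$, and at all served points outside a set of measure $1/M$. The set
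$$\Gamma=\{x\text{ served}:|R\hat f|>t/2\}$$
then misses $X''$. It is determined by $X'$ and a triple counted in (10). Lemma 1, applied conditionally on $X'$, gives $|\Gamma|\lessapprox K^2\delta$. The served points with $|f|>t$ have measure at most $|\Gamma|+1/M$.

**Step 3: the remaining points.** With probability tending to one, every convex $P\subset Q$ with $|P|\ge C\log M/M$ contains a simplex of volume at least $c|P|$ with vertices in $X'$. Indeed, by John's theorem, $P$ contains $d+1$ ellipsoids of volume at least $c|P|$ such that any choice of one point from each spans such a simplex. By the $\varepsilon$-net theorem, all these ellipsoids meet $X'$.

Apply Lemma 2 to $E$ and $v$. By item 3, $P_z\cap Q\subset E'$. If $|P_z\cap Q|\ge C\log M/M$, use the simplex just found. Cramer's rule bounds the weights of every point of $P_z\cap Q$ by $1/c$. By item 1 and $|v-\bar v|\le\tau$, all these points are served, provided $A$ is a large enough constant.

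By item 2, an unserved $x\in E\cap Q$ is therefore the center of a ball of radius $\tau$ inside some $P_z$ with $|P_z\cap Q|\lessapprox1/M$. The line $x+\mathbb Re$ meets $P_z\cap Q$ in length at least $\tau$. For each $z$, the projection of these points along $e$ thus has measure $\lessapprox1/(M\tau)$. By (2), every line parallel to $e$ meets $E$ in length at most $CK^2t$. Summing over $z$, the unserved points of $E\cap Q$ have measure
$$\lessapprox K\tau^{-m/2}\frac{K^2t}{M\tau}=K^3t\Big(\frac{\tau_0}\tau\Big)^{(m+2)/2}\le K^3t\Big(\frac{\tau_0}\tau\Big)^2\le K^2\delta.$$
This proves the claim. ∎

For dyadic $w\le1/4$, let $Q_w=\{x\in Q:w\le x_1\le1-w\}$. Suppose that $x\in Q_w$ and $|T_wf(x)|>4t$, which forces $t<w/2$. By (2) and (3), the three points $x$ and $x\pm we$ lie in $E(u_f,2w/t,t)\cap Q$. At one of them $|f|>t$. For dyadic $t\ge\delta$, the claim gives
$$|\{x\in Q_w:|T_wf(x)|>4t\}|\lessapprox\delta w^2/t^2.$$

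Since $\int_Q|T_wf|\le Cw^2$, the region $|T_wf|\le8\delta$ contributes at most $C\delta w^2$ to $\int|T_wf|^2$. Summing over $t$ gives $\|T_wf\|_{L^2(Q_w)}\lessapprox w\sqrt\delta$. For $w<\delta$ we use instead $\|T_wf\|_{L^2(Q)}\le Cw^{3/2}$, which follows from $|T_wf|\le2w$. Letting $w_0\to0$ in (4) and using (6), we obtain $\|Df\|_{L^2(Q^-)}\lessapprox\sqrt\delta$. ∎

### 4.3 Optimality of Theorems 1 and 2

Let $\|g\|_{(L)}$ be the infimum of those $\lambda>0$ for which $g/\lambda$ lies in the closure of $\mathcal F_L$ in $C(Q)$. Fix $\psi\in C_c^\infty(\mathbb R)$. For a dyadic cube $Z=\rho(k+[0,1]^m)\subset[-1,2]^m$ with $\rho\le1$, put $\psi_Z(x')=\prod_i\psi(x'_i/\rho-k_i)$. We write $aZ$ for the concentric dilate of $Z$.

**Lemma 3.** *Let $g=\sum_Zc_Z\psi_Z$, where the cubes have side $\rho$. Constants may depend on $\psi$.*

*(a) If $L\ge1$ and all $|c_Z|\le1$, then $\|g\|_{(L)}\le C\rho^{-m/p_L}$.*

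*(b) Let $L\ge2$, let $r\in[\rho,1]$ be dyadic, and let $q=q(x_1)$ satisfy $|q|\le1$. With $Y$ ranging over the dyadic cubes of side $r$,*
$$\|qg\|_{(L)}\le C\big(\|q\|_{(1)}+\rho^{-2}+r^{-m/p_{L-1}}\big)\max_Y\Big(\sum_{Z\subset Y}c_Z^2\Big)^{1/2}.$$

It is known that depth lowers the norm needed for smooth functions; see [17]. We need the localized estimate (b), and we prove both parts in Section 6.4. From now on $\psi\ge0$ is supported in $(-\frac12,\frac32)$, is at least $\frac12$ on $[0,1]$, and has integer translates summing to one. Put $p=p_{L-1}$.

*Proof of the lower bound in Theorem 1.* Let $X$ be arbitrary and $\delta=M^{-\alpha_L}$. Some slab $\{|x_1-a|\le\delta\}$ inside $Q$ contains at most $CM\delta$ points of $X$. Choose a dyadic $\rho$ with $\rho^{-m}$ comparable to a large multiple of $M\delta$. Let $\chi$ be the sum of those $\psi_Z$ that vanish at the projections $x'$ of all these points. Then $0\le\chi\le1$, and $\chi=1$ on at least half of $[0,1]^m$. Lemma 3(a) gives $\|\chi\|_{(L-1)}\le C(M\delta)^{1/p}=C/\delta$.

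Take a network $g(x')\in C\delta^{-1}\mathcal F_{L-1}$ within $1/4$ of $\chi-1/2$, and put
$$f(x)=\sigma\big(\delta g(x')-|x_1-a|\big)\in C\mathcal F_L.$$
The argument of $\sigma$ is negative at every point of $X$, so $f$ vanishes near $X$. Where $\chi=1$ and $|x_1-a|<\delta/4$, we have $|Df|=1$. Hence $\mathcal E_1\ge c\delta$. ∎

*Proof of the lower bound in Theorem 2.* Take $\delta$ and $\tau_0$ as in (9). With probability tending to one, $X$ can be coupled to lie inside a Poisson process $\tilde X$ of intensity $2M$ on $Q$. We construct a function vanishing on $\tilde X$.

Put $I_w=[\frac12-w,\frac12+w]$ and $S(x_1)=\sigma(\delta-|x_1-\frac12|)$. This hat function is a combination of three ReLUs, so $\|S\|_{(1)}\le C$. Let $\rho_-$ and $\rho_+$ be the least dyadic numbers not below $\sqrt\delta$ and $\sqrt{\tau_0}$. For dyadic $\rho\in[\rho_-,\rho_+]$, let $q_\rho(x_1)$ be the trapezoid equal to one on $I_{\rho^2}$ and to zero off $I_{2\rho^2}$. Then $\|q_\rho\|_{(1)}\le C\rho^{-2}$.

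Consider the points $x\in\tilde X$ with $x_1\in I_\delta$. Let $Z_\rho(x)$ be the cube of side $\rho$ containing $x'$. Call $x$ *isolated at scale $\rho$* if $I_{2\rho^2}\times2Z_\rho(x)$ contains no other point of $\tilde X$.

Let $\chi$ be the sum of those $\psi_Z$ of side $\rho_-$ that are nonzero at $x'$ for some $x$ not isolated at scale $\rho_-$. For each remaining $x$, let $\rho(x)\le\rho_+$ be the largest scale at which it is isolated. Define
$$f=S(1-\chi)-\sum_xc_x\,q_{\rho(x)}\,\psi_{Z_{\rho(x)}(x)}.$$
Each summand vanishes at all other points of $\tilde X$. We can therefore choose $|c_x|\le2^m\delta$ so that $f=0$ on $\tilde X$.

A cube $Z$ of side $\rho$ is used in $\chi$ or in the sum only if $I_\delta\times5Z$ contains a point of $\tilde X$ and, when $\rho<\rho_+$, the box $I_{8\rho^2}\times5Z$ contains a second one. Since $M\rho_+^{m+2}\ge1$, this event has probability at most
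$$C(M\delta\rho^m)(M\rho^{m+2})\tag{11}$$
at every scale. The cubes split into boundedly many classes, within each of which these events are independent.

Let $r$ be the least dyadic number not below $\rho^{2p/m}$. By Chernoff's bound, with probability tending to one, at every scale each $Y$ of side $r$ contains at most $C(\log M+M^2\delta\rho^{2p+m+2})$ used cubes. Apply Lemma 3(b) with $q=q_\rho$, and with $q=S/\delta$ for the term $S\chi$. By (9), the squared norm of the terms at scale $\rho$ is at most
$$C\delta^2\rho^{-4}\big(\log M+M^2\delta\rho^{2p+m+2}\big)\le C\log M+C(\rho/\sqrt{\tau_0})^{m+2p-2}\le C\log M.$$
Summing over scales gives $\|f\|_{(L)}\lessapprox1$.

By (11), the support of $\chi$ has expected measure at most $C(\delta/\tau_0)^{m+2}\to0$. Every $q_\rho$ is constant on $I_\delta$, so $|Df|=1-\chi$ almost everywhere in the slab. Thus $\|Df\|_{L^2}^2\ge\delta$ with probability tending to one.

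Finally, approximate $f/\|f\|_{(L)}$ uniformly by networks $f_n\in\mathcal F_L$. Their values on $X$ tend to zero, so they can be cancelled by shallow interpolants whose path norms tend to zero. After division by two, the corrected networks lie in $\mathcal F_L$ for large $n$. Lower semicontinuity of the $H^1$ norm under uniform convergence gives $\delta\lessapprox\mathcal E_0$. ∎

## 5 Conclusions and Discussions

We have determined the $H^1$ error exponents of norm-constrained DNNs with and without derivative labels. In both cases the extremal function is a thin ridge along a hypersurface. When gradients are observed, the ridge is switched off around the samples. When only values are observed, it suffices to cancel those values by wider and cheaper bumps. The difference in cost is polynomial in $M$, but its exponent is small for deep networks in high dimension.

Several questions remain open. We do not treat $d\le3$ or noisy labels, and we have not optimized the logarithms or the dependence of the constants on $d$ and $L$. For one hidden layer and values alone, Proposition 1 leaves a gap of $1/(d(d+1))$ in the exponent.

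## References

[1] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.

[2] B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* 60, 1999.

[3] W. Czarnecki, S. Osindero, M. Jaderberg, G. Świrszcz and R. Pascanu. Sobolev training for neural networks. *NeurIPS*, 2017.

[4] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[5] W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.* 1, 2020.

[6] X. Feng and L. Zeng. Gradient-enhanced deep neural network approximations. arXiv:2211.04226.

[7] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[8] Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory* 85, 1996.

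[9] T. Mao, J. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

[10] J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

[11] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[12] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. *Ann. Statist.* 26, 1998.

[13] J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24, 2024.

[14] Y. Yang and J. He. Deeper or wider: a perspective from optimal generalization error with Sobolev loss. arXiv:2402.00152.

[15] Y. Yang, H. Yang and Y. Xiang. Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. arXiv:2305.08466.

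[16] L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29, 1979.

[17] Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.

## 6 Supplementary Material

### 6.1 Proof of Lemma 2

Normalize $u(0)=v(0)=0$, and put $w=Kt$ and $U=u+v+|x|^2/2$.

Fix $z\in E$, and let $\varphi(\theta)=u(z+\theta e)$ and $\lambda_0\in\partial\varphi(0)$. The interval $[\Delta_{-w}u(z),\Delta_wu(z)]$ contains $\lambda_0$ and has length at least $1/K$. Choose a subinterval $[\lambda^-,\lambda^+]\ni\lambda_0$ of length $1/K$.

Each $\lambda^\pm$ is a subgradient of $\varphi$ at some $|\theta^\pm|\le w$. It is therefore the first coordinate of some $y^\pm\in\partial u(z+\theta^\pm e)$. Since $\varphi(\theta^\pm)\ge\varphi(0)+\lambda_0\theta^\pm$ and $|\lambda^\pm-\lambda_0|w\le t$,
$$G^\pm(x):=u(x)-u(z)-y^\pm\cdot(x-z)\ge-t\qquad(x\in\mathbb R^d).\tag{12}$$

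Take $b\in\partial v(z)$. Choose $\vartheta\in[\frac13,\frac23]$ so that
$$y(z)=\vartheta y^++(1-\vartheta)y^-+b+z$$
has first coordinate in $(3K)^{-1}\mathbb Z$. Put $\ell_z(x)=U(z)+y(z)\cdot(x-z)$ and $\Psi_z=U-\ell_z$. Then
$$\Psi_z(x)=\vartheta G^+(x)+(1-\vartheta)G^-(x)+\big[v(x)-v(z)-b\cdot(x-z)\big]+\tfrac12|x-z|^2.\tag{13}$$
In particular, $\Psi_z(x)\ge\frac12|x-z|^2-t$.

The vectors $y(z)$ lie in a bounded part of at most $CK$ hyperplanes. Select a maximal set of centers $z$ whose vectors $y(z)$ are $\sqrt\tau$-separated. There are at most $CK\tau^{-m/2}$ of them. Each $x\in E$ has a center $z$ with $|y(x)-y(z)|\le\sqrt\tau$, and then
$$\Psi_z(x)+\Psi_x(z)=(y(x)-y(z))\cdot(x-z)\le\tfrac12\tau+\tfrac12|x-z|^2.$$
Hence $\Psi_z(x)\le2\tau$.

Let $P_z=\{\Psi_z\le C_1\tau\}$ for a large constant $C_1\ge3$. The functions $\Psi_z$ are uniformly Lipschitz within distance one of $Q^*$, which gives item 2. By (12) and (13), every term of (13) is at most $C\tau$ on $P_z$. This gives item 1, and also $G^++G^-\le C\tau$ on $P_z$. Applying (12) at $x\pm We$ yields
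$$T_Wu(x)\ge W/K-G^+(x)-G^-(x)-2t,$$
which gives item 3.

For item 4, round the coefficients of each $\ell_z$ to a grid of mesh $c\tau$, changing $\ell_z$ by at most $\tau/2$ on $Q^*$. Assign $x\in E$ to the first center that maximizes the rounded function. That center has $\Psi_z(x)\le3\tau$. The partition is determined by the rounded coefficients, which are bounded. ∎

### 6.2 Proof of Theorem 3

We use induction on $L$, proving (b) and then (a).

*Proof of (b).* Let $\Lambda=\log(3/(\varepsilon\gamma))$. Put $\eta_j=2^{-j}$ for $0\le j\le n$, where $\eta_n$ is comparable to $c\varepsilon$. For $h\in\mathcal F_{L-1}$, let $\pi_jh$ be an approximant from a smallest $\eta_j$-net on $E$, and put $\pi_{-1}h=0$. Write $f=\mathbb E[\xi\sigma(h)]$, and define
$$g_j=\xi\big(\sigma(\pi_jh)-\sigma(\pi_{j-1}h)\big),\qquad v=\frac1{n+1}\sum_{j=0}^n\mathbb Ev_{\pi_jh}.$$

Fix a $(\tau,v)$-flat stencil in $E$. For small $c$ we have $|R(f-\sum_j\mathbb Eg_j)|\le\varepsilon/2$. Each $g_j$ is $2$-Lipschitz and at most $3\eta_j$ in absolute value on $E$. Together with (5), this gives
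$$|Rg_j|\le C\min\{\eta_j,\sqrt\tau\},\qquad\mathbb E|Rg_j|\le C\Lambda\min\{\eta_j,\tau\}.$$
Thus the variance of $Rg_j$ is at most $C\Lambda V_j$, where $V_j=\min\{\eta_j,\sqrt\tau\}\min\{\eta_j,\tau\}$.

Let $\hat f$ be the sum over $j$ of the averages of $k_j=\lceil C\Lambda^4V_j/\varepsilon^2\rceil$ independent copies of $g_j$. Since $\min\{\eta_j,\tau\}\ge c\varepsilon$, Bernstein's inequality shows that $R$ applied to the $j$-th average deviates from its mean by more than $\varepsilon/(2n+2)$ with probability at most $\gamma/(n+1)$. This is the required property.

The set $\mathcal A$ of all possible $\hat f$ satisfies
$$\log\#\mathcal A\le C\Lambda^5\varepsilon^{-2}\max_jV_j\big(1+H(\mathcal F_{L-1},\eta_j,E)\big).$$
If $L=1$, then $H\le C\Lambda$ and $V_j\le\tau^{3/2}=\tau^{2-p_0}$. If $L\ge2$, use (a) at depth $L-1$, where $p=p_{L-1}\in[1,2]$. Up to a factor $C\Lambda^C$, the term in the maximum is at most
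$$K\max\{\eta_j,t\}^{2-p}\quad\text{if }\eta_j\le\tau,\qquad K\tau\eta_j^{1-p}\quad\text{if }\eta_j>\tau.$$
Both are at most $K\tau^{2-p}$.

*Proof of (a).* Put $\bar\varepsilon=\max\{\varepsilon,t\}$ and $\tau=\bar\varepsilon^{\,2p_L/m}\in[\bar\varepsilon,1]$. Let $G\subset E$ be $\varepsilon$-dense, with $\#G\le(C/\varepsilon)^d$. Apply (b) with $\gamma=1/(2\#G)$.

Given $f$ and the resulting $v$, take the partition from Lemma 2. In each part of $G$, choose a simplex with vertices in that part and of maximal volume in its affine hull. By Cramer's rule, all points of the part have barycentric coordinates bounded by one. Repeating nodes if necessary, we obtain a $(\tau,v)$-flat stencil at every point of $G$, determined by the partition. Some realization of $\hat f$ satisfies $|R(f-\hat f)|\le\varepsilon$ for all of them.

Record the partition, this $\hat f$, and the values of $f$ at the nodes rounded to multiples of $\varepsilon$. Since $f(x)=Rf+\sum_i\lambda_if(z_i)$, two networks with the same record differ by at most $C\varepsilon$ on $G$, and hence on $E$. Up to a factor $C\log^C(3/\varepsilon)$, the logarithm of the number of records is at most
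$$K\tau^{-m/2}+K\varepsilon^{-2}\tau^{2-p_{L-1}}=K\bar\varepsilon^{-p_L}+K\varepsilon^{-2}\bar\varepsilon^{\,2-p_L},$$
where we used (1). The second term dominates. Rescaling $\varepsilon$ by a constant completes the induction. ∎

### 6.3 Proof of Corollary 1

Theorem 3(a) also holds for $\mathcal U_L$, because $\sigma$ is $1$-Lipschitz. Write $w=2^{-n}$, and put $K'=(n+1)K$, $w_j=2^{-j}$ and $t_j=w_j/K'$. We construct nested partitions of $\mathcal U_L$ such that any two members $u,u'$ of a class at stage $j$ satisfy
$$|T_{w_j}(u-u')|\le(j+1)t_j\quad\text{on }Q.\tag{14}$$

At stage $0$, use a $t_0/8$-net on $Q^*=E(|x_1|,4K',t_0)$. At stage $j\ge1$, pick a member $\bar u$ of each existing class, and split that class by a $t_j/8$-net on $E(\bar u,4K',t_j)$.

Let $x\in Q$. If $T_{2w_j}\bar u(x)\ge t_j$, then (2) places $x$ and $x\pm w_je$ in this kink set, so the left side of (14) is at most $t_j$. Otherwise, by (2) and the previous stage, every $u$ in the class satisfies
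$$0\le T_{w_j}u(x)\le\tfrac12(t_j+jt_{j-1})\le(j+1)t_j.$$
This proves (14).

Each stage adds at most $CK't_n^{-p_L}\log^C(3/t_n)$ to the logarithm of the number of classes. At the last stage $(n+1)t_n=w/K$. ∎

### 6.4 Proof of Lemma 3

Mao, Siegel and Xu [9] proved that $\|g\|_{(1)}\le C\|g\|_{H^{(n+3)/2}(\mathbb R^n)}$ for functions of $n$ variables. A sum of bumps of side $\rho$ has $H^s$ norm at most $C\rho^{n/2-s}\|c\|_2$. This follows from bounded overlap for integer $s$, and from interpolation otherwise. In any number of variables we therefore have
$$\Big\|\sum_Zc_Z\psi_Z\Big\|_{(1)}\le C\rho^{-3/2}\|c\|_2.\tag{15}$$
This proves (a) for $L=1$.

Next let $L\ge2$, and assume (a) at depth $L-1$ for every choice of bump. If $g_1,\dots,g_{m+2}$ are bounded by a constant on $Q$, then
$$\|g_1\cdots g_{m+2}\|_{(L)}\le C\big(1+\max_i\|g_i\|_{(L-1)}\big).\tag{16}$$
Indeed, polarization writes the product as a combination of the powers $(\sum\pm g_i)^{m+2}$. On a bounded interval, a power of $y$ is a constant plus an integral of the functions $\sigma(y-b)$ against a finite measure.

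Choose a wider bump $\tilde\psi$ such that $\tilde\psi_Y=1$ on the support of $\psi_Z$ whenever $Z\subset Y$. Split the cubes $Y$ into boundedly many residue classes of their index vectors, so that the $\tilde\psi_Y$ in one class have disjoint supports. It suffices to treat one class, and to assume $\sum_{Z\subset Y}c_Z^2\le1$ for all $Y$.

Give a sign $\zeta_Y$ to each $Y$, and a sign $\xi_{i,I}$ to each interval $I$ that occurs as the $i$-th side of some $Z$ in the class. For $Z=\prod_iI_i$, put $\xi_Z=\prod_i\xi_{i,I_i}$. Since the class is a product set,
$$q\sum_Y\zeta_Y\sum_{Z\subset Y}\xi_Z\psi_Z=q\cdot\Big(\sum_Y\zeta_Y\tilde\psi_Y\Big)\cdot\prod_{i=1}^m\Big(\sum_I\xi_{i,I}\psi_I(x_i')\Big).\tag{17}$$
The middle factor has $\|\cdot\|_{(L-1)}\le Cr^{-m/p_{L-1}}$. Each of the last $m$ factors is univariate with $C^2$ norm at most $C\rho^{-2}$, so it has $\|\cdot\|_{(1)}\le C\rho^{-2}$. By (16), the function (17) has $\|\cdot\|_{(L)}\le C(\|q\|_{(1)}+\rho^{-2}+r^{-m/p_{L-1}})$.

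It remains to show that $3^{-m}c$ lies in the convex hull of the arrays $(\zeta_Y\xi_Z)$. Bonami's inequality [1] states that a polynomial $P$ of degree $m$ in independent random signs satisfies $\mathbb EP^4\le9^m(\mathbb EP^2)^2$. By Hölder's inequality, $\mathbb E|P|\ge3^{-m}(\mathbb EP^2)^{1/2}$. For every array $\lambda$, it follows that
$$\max_{\zeta,\xi}\sum_Y\zeta_Y\sum_{Z\subset Y}\xi_Z\lambda_Z\ge3^{-m}\sum_Y\Big(\sum_{Z\subset Y}\lambda_Z^2\Big)^{1/2}\ge3^{-m}\sum_Zc_Z\lambda_Z.$$
The separation theorem now gives (b).

Finally, take $q=1$ and $r$ comparable to $\rho^{2p_{L-1}/m}$. For $|c_Z|\le1$, part (b) and (1) give $\|g\|_{(L)}\le C\rho^{-2}(r/\rho)^{m/2}\le C\rho^{-m/p_L}$. This is (a) at depth $L$. ∎

### 6.5 Proof of Proposition 1

*With derivatives.* Some open slab of width $1/(M+1)$ misses $X$. A hat function of slope one inside it gives $\mathcal E_1\ge c/M$.

For the upper bound we use the sampling argument of [12]. The function $Df$ is an absolutely convex combination of indicators of half-spaces. The dual class of half-spaces has finite VC-dimension. By the VC uniform convergence theorem, $Df$ is therefore everywhere within $s/2$ of an average $F$ of $k\le C/s^2$ signed indicators. The sets $\{|F|>s/2\}$ form a class of VC-dimension at most $Ck\log(2k)$.

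If $Df=0$ on $X$, such a set misses $X$ and contains $\{|Df|>s\}$. By the $\varepsilon$-net theorem, its measure is $\lessapprox1/(Ms^2)$. Summing over dyadic $s\ge M^{-1/2}$ and using (6) gives $\mathcal E_1\lessapprox1/M$.

*Without derivatives.* The upper bound is Section 4.2 with $p_0=1/2$. For the lower bound, let $\delta=M^{-1/3-1/d}$ and take the hat $S$ of Section 4.3. For each sample in its support, take the largest $d$-dimensional dyadic cube $Z$ that contains it, has side at most $M^{-1/d}$, and has no other sample in $2Z$. Cancel the value of $S$ at that sample by a multiple of $\psi_Z$, with coefficient at most $2^d\delta$.

The expected number of these cubes of side $\rho$ is at most $CM^2\delta\rho^d$. By (15) and $d>3$, the correction has expected norm at most
$$C\sum_{\rho\le M^{-1/d}}\delta^{3/2}M\rho^{(d-3)/2}\le C.$$
The projections of the bumps along $e$ have expected total measure at most $CM\delta M^{-m/d}\to0$. By Markov's inequality, with probability tending to one, the corrected function $f$ has $\|f\|_{(1)}\le\log M$ and $\|Df\|^2_{L^2}\ge\delta$. Passing to finite networks as in Section 4.3 gives $\delta\lessapprox\mathcal E_0$. ∎
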